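\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,xspace,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\yes}{\mathrm{yes}}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\Codes}{Codes}
\DeclareMathOperator{\Lone}{Lone}
\DeclareMathOperator{\Rem}{Rem}

\begin{document}

\title{Distance-$k$ Coloring in the Quantum CONGEST Model:\\
An Exponential Advantage with $\mathrm{poly}(\Delta)$ Colors}
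\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that quantum messages give an exponential speedup for a standard distributed coloring problem. Fix $k\ge 3$ and let $h=\lfloor (k-1)/2\rfloor$. We give a quantum \CONGEST algorithm that, with high probability, computes a distance-$k$ coloring of any $n$-node graph of maximum degree $\Delta$ with $\Delta^{k+h}$ colors in $O(\log^7 n)$ rounds. With $n^{\eps}$ times as many colors, for any fixed $\eps>0$, it needs only $O(1)$ rounds. No prior entanglement is used. In contrast, classical algorithms need $n^{\Omega(1)}$ rounds in the worst case for every palette of size polynomial in $\Delta$, even with shared randomness. For example, on graphs with $\Delta\ge n^{1/20}$, distance-$3$ coloring with $\Delta^5$ colors takes $O(1)$ quantum rounds and $n^{\Omega(1)}$ classical rounds. The algorithm never compares the colors of two nodes. Instead, conflicts are cancelled by interference.
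\end{abstract}

\section{Introduction}
\label{sec:intro}

We study distance-$k$ coloring in networks with limited bandwidth. A \emph{distance-$k$ coloring} of a graph $G=(V,E)$ gives different colors to any two nodes that are joined by a path of at most $k$ edges. In other words, it is a proper coloring of the power graph $G^k$. Throughout, $k$ is a constant, $n=|V|$, and $\Delta$ is an upper bound on the degrees of $G$, with $2\le\Delta<n$.

In the \CONGEST model, $G$ is also the communication network. The nodes have distinct $O(\log n)$-bit identifiers and know $n$ and $\Delta$. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction, and local computation is free. The \emph{quantum} \CONGEST model~\cite{EKNP14,LM18} is the same, except that nodes are quantum computers and messages consist of $O(\log n)$ qubits. Our quantum algorithms start without shared entanglement or shared randomness, and their output is an ordinary coloring. Dropping the bound on the message size gives the \LOCAL model, in which Linial's algorithm colors $G^k$ with $O(\Delta^{2k})$ colors in $O(\log^* n)$ rounds~\cite{Lin92}.

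Our main result is that, for every $k\geq 3$, a quantum \CONGEST network can color $G^k$ with fewer than $\Delta^{3k/2}$ colors in polylogarithmic time. A classical network needs polynomial time for this task. We first review why distance $3$ has been regarded as a barrier, and what is known about quantum advantage in distributed computing.

\paragraph{From distance 2 to distance 3.}
Halld\'orsson, Kuhn and Maus~\cite{HKM20} showed that a distance-$2$ coloring with $\Delta^2+1$ colors can be computed in $O(\log\Delta\log n)$ rounds of \CONGEST. This was later improved to $O(\log n)$~\cite{HKMN20} and then to $\mathrm{poly}\log\log n$ rounds~\cite{FHN23,FHN24}. These algorithms let a node try a color and ask its neighbors whether they see a conflict. As observed in~\cite{HKM20}, this breaks down at distance $3$. The two endpoints of an edge would have to decide whether the color sets of their neighborhoods are disjoint, which is expensive even when the colors are uniformly random. On this basis, the authors of~\cite{HKM20} suggested that distance $2$ marks the limit of what can be done in polylogarithmic time.

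The relevant quantity at distance $k$ is $\Delta^h$, where $h=\lfloor (k-1)/2\rfloor$. Verifying a distance-$k$ coloring takes $\tilde\Omega(\Delta^h)$ rounds~\cite{FHN20}. Flin, Halld\'orsson and Nolin compute one with $\Delta^k+1$ colors in $O(\Delta^h\log^4\log n)$ rounds, with high probability~\cite[Corollary 2.6]{FHN24}. The deterministic algorithm of Barenboim and Goldenberg~\cite{BG24} also pays the factor $\Delta^h$, although it uses $O(\Delta^{2k})$ colors.

At first sight, quantum messages should not change this picture by much. Set disjointness admits only a quadratic quantum speedup~\cite{Razb03}. The reduction of~\cite{HKM20} therefore shows that verifying a given distance-$3$ coloring still takes $\Omega(\sqrt\Delta/\log n)$ quantum rounds.

\paragraph{Why quantum coloring?}
A central question in distributed quantum computing is whether there is a large advantage for problems that the field studies for their own sake. In \CONGEST, polynomial speedups are known for computing the diameter~\cite{LM18} and for finding triangles~\cite{ILM20}, while several global problems admit essentially none~\cite{EKNP14}. Exponential gaps arise when nodes are given the inputs of a suitable communication problem~\cite{Raz99,AV22}, and for the message complexity of routing on welded trees~\cite{LLMR25}. In \LOCAL, there are separations for specially constructed problems~\cite{LNR19,Bal24,Bal25}.

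For several coloring problems, it has been proved that there is no significant advantage~\cite{Coi24,FMZ26}. The closest positive result is due to Flin, Li and Suomela~\cite{FLS26}. They color bounded-degree graphs in $O(1)$ quantum rounds, whereas classical algorithms need $\Theta(\log^* n)$. To our knowledge, no coloring problem was known to have polylogarithmic quantum round complexity and polynomial classical round complexity.

\subsection{Contributions}

We say that an event holds \emph{with high probability} (w.h.p.) if, for any desired constant $\kappa$, the constants of the algorithm can be chosen so that the event fails with probability $O(n^{-\kappa})$. Our main theorem says that a quantum network can pay the factor $\Delta^h$ in colors instead of rounds.

\begin{theorem}
\label{thm:quantum}
Fix $k\ge3$ and let $h=\lfloor (k-1)/2\rfloor$. There are quantum \CONGEST algorithms that, w.h.p., compute a distance-$k$ coloring
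\begin{enumerate}[(a)]
\item with $\Delta^{k+h}$ colors in $O(\log^7 n)$ rounds;
\item with $\lceil n^\eps\rceil\cdot\Delta^{k+h}$ colors in $O(1)$ rounds, for any fixed $0<\eps\le1$.
\end{enumerate}
\end{theorem}

The ideas are outlined in Section~\ref{ssec:overview}. To obtain a separation, we must rule out that a classical network can make the same trade. Hardness of verification does not imply this, as Theorem~\ref{thm:quantum} itself illustrates. We therefore include a proof of the following bound for computing a coloring.

\begin{theorem}
\label{thm:classical}
Fix an integer $c\ge3$ and a constant $A\ge1$. There are infinitely many pairs $(n,\Delta)$, with $n=\Theta(\Delta^{3c})$, for which the following holds. Suppose that a classical \CONGEST algorithm computes a distance-$3$ coloring with at most $A\Delta^c$ colors, with probability at least $1-1/n$, on every connected $n$-node graph of maximum degree at most $\Delta$. Then it takes $\Omega(\Delta^{1/(c-2)}/\log n)$ rounds, even if it uses shared randomness.
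\end{theorem}

For $k\geq 3$, every distance-$k$ coloring is a distance-$3$ coloring. The two theorems thus combine as follows.

\begin{corollary}
\label{cor:separation}
Fix $k\ge3$ and an integer $c\ge k+h$. Distance-$k$ coloring with $\Delta^c$ colors can be solved w.h.p.\ in $O(\log^7 n)$ rounds of quantum \CONGEST, while classical \CONGEST algorithms need $n^{\Omega(1)}$ rounds in the worst case, for infinitely many $n$. If $c\ge k+h+1$, then on instances with $\Delta\ge n^{1/(4c)}$ the quantum complexity is $O(1)$, and the classical lower bound still holds.
\end{corollary}

The corollary covers Linial's palette size $\Delta^{2k}$ for every $k\ge3$. In the smallest case, distance-$3$ coloring with $\Delta^4$ colors, the gap is $O(\log^7 n)$ against $\Omega(\sqrt\Delta/\log n)$. This problem has no input other than the network and no promise beyond the degree bound, and a sequential greedy algorithm solves it. Our method does not reach the greedy palette of $\Delta^k+1$ colors, and we leave open whether the exponent $k+h$ can be lowered.

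\paragraph{Origins of the techniques.}
The closest precursor of our algorithm is the protocol of Ambainis, Schulman, Ta-Shma, Vazirani and Wigderson~\cite{ASTVW03}, in which two parties approximately sample a pair of disjoint sets using logarithmically many qubits. Their task has no input, so shared randomness makes it trivial. In our setting the constraints overlap, and they are determined by a graph that no node knows.

Our two-node example below is a state of the kind used by Hardy~\cite{Har93}. Preparing a superposition of sparse errors, erasing them with a decoder, and measuring in another basis is the pattern of Regev's reduction~\cite{Reg09} and its descendants~\cite{YZ22,Jor24}. That barely disturbed randomness has a short quantum description is the idea behind compressed oracles~\cite{Zha19}. We also use uncomputation~\cite{Ben73} and a standard estimate for polymer models~\cite{KP86}. What we add is a state in which all conflicts of an arbitrary graph cancel exactly, together with a way to prepare it with little congestion. Theorem~\ref{thm:classical} uses a rectangle argument for product distributions, in the spirit of~\cite{BFS86}.

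\medskip
Section~\ref{sec:quantum} presents the quantum algorithm and proves Theorem~\ref{thm:quantum}. Section~\ref{sec:lower} proves Theorem~\ref{thm:classical}. Two counting arguments are deferred to the appendix.

\section{Quantum Algorithm}
\label{sec:quantum}

\paragraph{Notation}
Let $H=G^k$ and $D=(\Delta+1)^k$. Distances always refer to $G$. A ball of radius $j$ has at most $(\Delta+1)^j$ nodes. Note that $2h+1\le k\le 2h+2$. Two sets of nodes \emph{touch} if they are at distance at most $k$, which includes the case that they intersect. A \emph{word} is $O(\log n)$ bits. We identify a set with its indicator vector, and $\oplus$ denotes symmetric difference.

The palette has $C=\lambda\Delta^{k+h}$ colors, where $\lambda=1$ in part (a) of Theorem~\ref{thm:quantum} and $\lambda=\lceil n^\eps\rceil$ in part (b). For a sufficiently large constant $c_0$, we set
\begin{equation}
\label{eq:params}
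p=\frac{c_0\ln n}{C},\qquad \delta=64\,pD=O\!\left(\frac{\log n}{\lambda\Delta^h}\right).
\end{equation}
We assume that $n$ is sufficiently large and that $\delta\le 2^{-10}$. The remaining case is treated at the end of the section. Hidden constants may depend on $k$, $\eps$ and the desired error exponent.

\subsection{Overview: Coloring Without Looking}
\label{ssec:overview}

We treat the $C$ colors independently and in parallel. For each color, we select an independent set of $H$ that contains each node with probability $\Omega(p)$. Since $Cp=c_0\ln n$, every node is then selected for some color, w.h.p.

The classical way to do this is to let each node volunteer with probability $p$ and announce itself, so that conflicting announcements meet halfway. An edge may be used for a given color with probability about $p\Delta^h$. Over all colors, its load is about $Cp\Delta^h=\Theta(\Delta^h\log n)$, no matter how large the palette is.

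Now suppose that two conflicting nodes each hold a qubit, called a \emph{flag}, and that their joint state is proportional to $\ket{00}-p\ket{11}$. Each node measures its flag in an orthonormal basis that contains
\[
\ket{\yes}=\frac{\sqrt p\,\ket0+\ket1}{\sqrt{1+p}}\,.
\]
Each of them obtains the outcome yes with probability about $p$. The amplitude for both to do so is proportional to $\sqrt p\cdot\sqrt p-p=0$. Only the branch $\ket{11}$ requires any coordination, and it has probability about $p^2$, far less than $p$.

If this can be done for all conflicts at once, a node takes part in communication with probability about $p^2D$ per color. The load on an edge becomes $Cp^2D\Delta^h=\tilde O(\Delta^{k+h}/C)$, which does decrease as the palette grows. There are three obstacles.

First, conflicts overlap, and all of them must cancel. For $S\subseteq V$, we define
\begin{equation}
\label{eq:weight}
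\iota(S)=\sum_{\substack{I\subseteq S\\ I\text{ independent in }H}}(-1)^{|S\setminus I|},
\qquad w(S)=\iota(S)\,p^{|S|/2}.
\end{equation}
We will show that the flag state $\sum_S w(S)\ket S$ has the required property. Observe that $|\iota(S)|\le2^{|S|}$, that $w(\emptyset)=1$ and $w(\{v\})=0$, and that $w(S)$ is the product of the weights of the connected components of $H[S]$. The state can therefore be assembled from connected pieces, each with at least two nodes.

Second, the nodes do not know $H$, and cannot afford to learn it. Each node instead prepares a superposition of \emph{guesses} for a piece. Only the rare branches in which a guess is made use the network. A correct guess raises the flags of its piece. It must then be erased, since any record of it would prevent interference. This is possible because the guess can be recomputed from the flags.

Third, correct guesses that touch each other cannot be recomputed in this way. We leave them in place, and all nodes near them give up the color. This is rare, and it does not disturb the cancellation elsewhere.

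\subsection{Algorithm Description}
\label{ssec:description}

\paragraph{Routes and plans}
Each node numbers its incident edges $1,2,\dots$. A \emph{route} is a string in $\{0,\dots,\Delta\}^k$. To follow a route from a node, we read its symbols in order. On symbol $j$ we cross the $j$-th edge of the current node if there is one, and otherwise we stay. There are $D$ routes, and the routes from $u$ lead exactly to the nodes within distance $k$ of $u$.

\begin{definition}[Plan]
A \emph{plan} $\pi$ consists of a node of $G$, called its \emph{owner}; an ordered rooted tree with $s(\pi)\in\{2,\dots,n\}$ vertices; a route for each tree edge; and an integer $t(\pi)$ with $|t(\pi)|\le2^{s(\pi)}$. We call $s(\pi)$ the \emph{size} of $\pi$, and
\[ a(\pi)=t(\pi)\,p^{s(\pi)/2} \]
its \emph{amplitude}. Place the root of the tree at the owner, and place each child at the end of the route that is followed from its parent. The set $T(\pi)\subseteq V$ of nodes on which tree vertices are placed is the \emph{trace} of $\pi$.
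\end{definition}

A trace is connected in $H$ and has at most $s(\pi)$ nodes. Two plans \emph{touch} if their traces do. A node can list the plans it owns, with their amplitudes, without knowing anything about $G$.

\paragraph{Polymers and codes}
A \emph{polymer} is a set $\gamma$ of at least two nodes such that $H[\gamma]$ is connected. In Section~\ref{ssec:support} we fix, for each ordered pair $(u,v)$ of $H$-neighbors, a route $\rho(u,v)$ from $u$ to $v$ that depends only on the network and on $u$ and $v$. We define a plan $\code(\gamma)$ as follows. Its owner is the node of $\gamma$ with the smallest identifier. Its tree is the depth-first search tree of $H[\gamma]$ from that node, with neighbors visited in order of identifier. Its routes are given by $\rho$, and its integer is $\iota(\gamma)$. Thus
\[ T(\code(\gamma))=\gamma\qquad\text{and}\qquad a(\code(\gamma))=w(\gamma). \]
For $S\subseteq V$, let $\Codes(S)$ be the set of codes of those components of $H[S]$ that have at least two nodes.

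Let $X$ be a set of plans. A polymer is \emph{present} in $X$ if its code is in $X$. A present polymer is \emph{lonely} if it touches no other present polymer. Let $\Lone(X)$ be the union of the lonely polymers. The components of $H[\Lone(X)]$ are then exactly the lonely polymers. In particular, $\Codes(\Lone(X))\subseteq X$, and we write
\[ \Rem(X)=X\setminus\Codes(\Lone(X)). \]
A node is \emph{blocked} by a set $R$ of plans if it is within distance $k$ of a polymer present in $R$. Plans that are not codes block no one.

\paragraph{The algorithm}
For each color, every node holds one qubit for each plan it owns, and one flag qubit. A basis state of these qubits is written $\ket X\ket S$, where $X$ is a set of plans and $S\subseteq V$.

\begin{quote}
\textbf{Algorithm} \alg{Select} (for one color)
\begin{enumerate}
\itemsep0em
\item Prepare the qubit of each plan $\pi$ in the state $\bigl(\ket0+a(\pi)\ket1\bigr)/\sqrt{1+a(\pi)^2}$, and each flag in the state $\ket0$.
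\item Apply $\ket X\ket S\mapsto\ket X\ket{S\oplus\Lone(X)}$.
\item Apply $\ket X\ket S\mapsto\ket{X\oplus\Codes(S)}\ket S$.
\item Measure the plan qubits in the standard basis, obtaining a set $R$. Measure each flag in an orthonormal basis containing $\ket\yes$.
\item A node \emph{wins} the color if its outcome is yes and it is not blocked by $R$.
\end{enumerate}

\textbf{Algorithm} \alg{Quantum-Color}

Run \alg{Select} for all $C$ colors in parallel. Each node outputs the smallest color that it wins, or an arbitrary color if it wins none.
\end{quote}

Steps 1 and 4 are local. We call the process just described the \emph{ideal} algorithm, and we prove it correct in Section~\ref{ssec:correctness}. The network will carry out Steps 2, 3 and 5 correctly only on \emph{sparse} basis states (Section~\ref{ssec:support}). These carry almost all of the probability (Section~\ref{ssec:random}).

\subsection{Support Functions: Exploration and Uncomputation}
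\label{ssec:support}

A \emph{cluster} of a set $X$ of plans is a connected component of the touching relation on $X$. Its \emph{size} is the sum of the sizes of its plans. A node is \emph{busy} in $X$ if it is within distance $h$ of the trace of a plan in $X$. It is \emph{alarmed} in $X$ if it is within distance $k-1$ of the trace of a plan in $X$ that touches another plan in $X$. These notions refer to all plans, whether or not they are codes.

\begin{definition}
A tuple $(X_1,\dots,X_C)$ of sets of plans is \emph{$(m,L)$-sparse} if every cluster of every $X_i$ has size at most $m$, and every node is busy in at most $L$ of the sets and alarmed in at most $L^2$ of them.
\end{definition}

Removing plans preserves sparsity. In the next lemma, sets are represented distributedly: a node knows whether it belongs to a set of nodes, and which of its own plans belong to a set of plans.

\begin{lemma}
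\label{lem:routines}
There are deterministic \CONGEST algorithms with $O(Lm^5+L^2)$ rounds that do the following for all $i$ simultaneously, whenever $(X_1,\dots,X_C)$ is $(m,L)$-sparse:
\begin{enumerate}[(i)]
\itemsep0em
\item given $X_i$, compute $\Lone(X_i)$;
\item given only $\Lone(X_i)$, compute $\Codes(\Lone(X_i))$;
\item given only $\Rem(X_i)$, compute the set of nodes blocked by $\Rem(X_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node \emph{close} to an edge if it is within distance $h$ of one of its endpoints. We use two facts. Any two nodes close to the same edge are at distance at most $2h+1\le k$. Also, if a route from $u$ to $v$ crosses an edge in its $j$-th step, then $u$ or $v$ is close to that edge, because $\min(j-1,k-j)\le h$.

We first consider a single color. Let $M$ be a set of nodes such that all components of $H[M]$ have at most $m$ nodes. The following procedure lets each node of $M$ learn its component.

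\begin{quote}
\textbf{Algorithm} \alg{Explore}($M$)
\begin{enumerate}
\itemsep0em
\item Each $u\in M$ grows a BFS tree of depth $h+1$ in $G$, with ties broken by identifier. Each message carries the tree path so far, including the edge numbers in both directions.
\item Suppose a node $y$ lies in the trees of distinct $u,v\in M$, at depths that sum to at most $k$. It forms the route from $u$ to $v$ along the two tree paths, padded with zeros, and sends it up the tree of $u$. For each pair $(u,v)$, only the lexicographically smallest route is forwarded. The result at $u$ is $\rho(u,v)$.
\item Repeat $m$ times: each $u\in M$ sends all it knows about its component along $\rho(u,v)$ to each of its $H$-neighbors $v\in M$.
\end{enumerate}
\end{quote}

Since $k\le2h+2$, Step 2 finds every pair of $H$-neighbors in $M$. The tree of a node does not depend on $M$, so neither does $\rho(u,v)$. This is the definition of $\rho$ promised earlier.

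The procedure has $O(m)$ steps of communication between neighbors in $G$. Every message on an edge $e$ is sent on behalf of a node of $M$ close to $e$, or of a pair of $H$-neighbors in $M$ one of which is close to $e$. All these nodes lie in a single component of $H[M]$. There are thus at most $m^2$ such pairs, and a component with all its routes is described by $O(m^2)$ words. Hence $e$ carries $O(m^4)$ words per step, and it carries nothing if no node of $M$ is close to it.

For (i), each owner sends each of its plans in $X_i$ along the plan's routes, and collects the identifiers of the trace. This takes $O(m)$ steps. All plans that cross an edge have a trace node close to it. They therefore lie in one cluster and contribute $O(m^2)$ words per step. Let $M$ be the union of the traces. Each component of $H[M]$ is the union of the traces of one cluster, so it has at most $m$ nodes. We run \alg{Explore}($M$), and in its last step we also circulate the plans of the cluster and their traces, which take $O(m)$ words. Every node of $M$ can now decide which plans of its cluster are codes, and which of the present polymers are lonely.

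For (ii), we run \alg{Explore}($\Lone(X_i)$). The smallest node of each component then computes its code.

In both cases, color $i$ uses an edge only if one of its endpoints is busy in $X_i$. So at most $2L$ colors use any edge. We tag messages with their color, which takes one word, and allot $O(Lm^4)$ rounds to each of the $O(m)$ steps.

For (iii), we proceed as in (i) to identify the polymers present in $\Rem(X_i)$. Their nodes then flood a one-word warning for $k$ hops, with duplicates merged. Each of these polymers touches another polymer present in $X_i$, so a node sends the warning for color $i$ only if it is alarmed in $X_i$. The flooding thus takes $O(L^2)$ rounds.
\end{proof}

On all other inputs, the nodes keep to the same schedule and discard anything that is malformed or does not fit. Each of the three algorithms then computes some function on \emph{all} inputs. This allows us to run them in superposition, by Bennett's method~\cite{Ben73}.

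\begin{lemma}
\label{lem:reversible}
Suppose a deterministic $T$-round \CONGEST algorithm computes local outputs $f(x)=(f_v(x))_{v}$ from local inputs $x=(x_v)_v$, all of fixed length. If each node $v$ holds the registers $x_v$ and $y_v$, then the unitary $\ket x\ket y\mapsto\ket x\ket{y\oplus f(x)}$ can be applied in $2T$ rounds of quantum \CONGEST.
\end{lemma}

\begin{proof}
Pad all messages to the same length. A message sent by $v$ is a function of $x_v$ and of the message registers that $v$ received in earlier rounds. Node $v$ XORs this value into a fresh zero register and sends that register. After round $T$, it XORs its output into $y_v$. Then, for $j=T,\dots,1$, the registers sent in round $j$ are returned to their senders. Each sender still holds the registers that it received before round $j$, so it can XOR in the same value again. This resets all message registers to zero.
\end{proof}

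\subsection{Properties of Random Plans}
\label{ssec:random}

Measuring the state of Step 1 would give a \emph{random set of plans} $X$, which contains each plan $\pi$ independently with probability $a(\pi)^2/(1+a(\pi)^2)\le a(\pi)^2$. The algorithm does not make this measurement; we use $X$ only in the analysis. The next two lemmas are proved in Appendix~\ref{app:deferred}.

\begin{lemma}
\label{lem:count}
For every node $v$ and every $s\ge2$,
\[
\sum_{\pi:\ s(\pi)=s,\ v\in T(\pi)}a(\pi)^2\le\frac{\delta^s}{2D}\,.
\]
Consequently, $\sum_{\pi:\,v\in T(\pi)}a(\pi)^2\le\delta^2/D$.
\end{lemma}

\begin{lemma}
\label{lem:cluster}
A random set of plans has a cluster of size at least $m$ with probability at most $n(2e\delta)^m$.
\end{lemma}

Together, they show that almost all of the probability is on sparse tuples.

\begin{lemma}
\label{lem:sparse}
Let $X_1,\dots,X_C$ be independent random sets of plans. W.h.p., the tuple $(X_1,\dots,X_C)$ is $(m,L)$-sparse, where $m=O(\log n)$ and $L=O(\log^2n)$ if $\lambda=1$, and $m,L=O(1)$ if $\lambda=\lceil n^\eps\rceil$.
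\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, a node is busy in $X_i$ with probability at most $(\Delta+1)^h\delta^2/D$.

A plan that touches $\pi$ has one of at most $s(\pi)D$ nodes in its trace. Given that $\pi\in X_i$, the probability that another plan of $X_i$ touches $\pi$ is therefore at most $s(\pi)\delta^2$. Hence a node is alarmed in $X_i$ with probability at most
\[
(\Delta+1)^{k-1}\sum_{s\ge2}\frac{\delta^s}{2D}\cdot s\delta^2\le\frac{3\delta^4}{\Delta+1}\,.
\]
By~\eqref{eq:params}, $C\delta/D=O(\log n)$. The expected numbers of sets in which a node is busy and alarmed are thus, respectively,
\[
O(\Delta^h\delta\log n)=O\!\left(\frac{\log^2n}{\lambda}\right)
\qquad\text{and}\qquad
O(\Delta^{k-1}\delta^3\log n)=O\!\left(\frac{\log^4n}{\lambda^3}\right).
\]
The last step uses $3h\ge k-1$, which holds for all $k\ge3$. Both numbers are sums of independent indicators, so the tail bound~\eqref{eq:binomial} applies to them.

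If $\lambda=1$, we use~\eqref{eq:binomial} with $L=\Theta(\log^2n)$, and Lemma~\ref{lem:cluster} with $2e\delta\le1/2$ and $m=\Theta(\log n)$. If $\lambda=\lceil n^\eps\rceil$, then both expectations and $2e\delta$ are at most $n^{-\eps/2}$, so sufficiently large constants $L$ and $m$ suffice. In both cases we finish with a union bound over the $n$ nodes and the $C=n^{O(1)}$ colors.
\end{proof}

\subsection{Correctness of Select}
\label{ssec:correctness}

We now analyze the ideal algorithm for one color. The first lemma is the cancellation on which everything rests.

\begin{lemma}
\label{lem:cancel}
Let $U\subseteq V$, and let $u,v\in U$ be adjacent in $H$. Projecting the flags of both $u$ and $v$ onto $\ket\yes$ maps the vector $\ket{\Psi_U}=\sum_{S\subseteq U}w(S)\ket S$ to zero.
\end{lemma}

\begin{proof}
Fix the other flags to a set $S\subseteq U\setminus\{u,v\}$. Up to the factor $1/(1+p)$, the corresponding coefficient of the projected vector is
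\[
\sum_{J\subseteq\{u,v\}}p^{(2-|J|)/2}\,w(S\cup J)=p^{1+|S|/2}\sum_{J\subseteq\{u,v\}}\iota(S\cup J).
\]
Expand $\iota$ by~\eqref{eq:weight}. An independent set $I\subseteq S\cup\{u,v\}$ contributes $(-1)^{|S|+|J|-|I|}$ for every $J$ with $I\cap\{u,v\}\subseteq J\subseteq\{u,v\}$. Since $I$ misses at least one of $u$ and $v$, these contributions sum to zero.
\end{proof}

Next we show that the algorithm prepares exactly this vector on the unblocked nodes. Let $U(R)$ be the set of nodes that are not blocked by $R$.

\begin{lemma}
\label{lem:state}
After Step 3 of \alg{Select}, the state has the form $\sum_R\beta_R\ket R\ket{\Psi_{U(R)}}$ for some real numbers $\beta_R$.
\end{lemma}

\begin{proof}
Write $a(X)=\prod_{\pi\in X}a(\pi)$. The state after Step 3 is proportional to
\begin{equation}
\label{eq:state}
\sum_Xa(X)\,\ket{\Rem(X)}\ket{\Lone(X)}.
\end{equation}
Fix a set $R$ that occurs as $\Rem(X)$ for some $X$. A present polymer that is not lonely touches another present polymer, which is then not lonely either. Hence every polymer present in $R$ touches another polymer present in $R$.

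We claim that the sets $X$ with $\Rem(X)=R$ are exactly the sets $R\cup\Codes(S)$, where $S\subseteq U(R)$ and $H[S]$ has no isolated node, and that $\Lone(X)=S$ for these sets.

Suppose $\Rem(X)=R$, and let $S=\Lone(X)$. Then $X=R\cup\Codes(S)$, and $H[S]$ has no isolated node. The lonely polymers touch no polymer present in $R$, so $S\subseteq U(R)$.

Conversely, take such an $S$, and let $X=R\cup\Codes(S)$. The components of $H[S]$ touch neither each other nor any polymer present in $R$. They are therefore lonely in $X$, and their codes are not in $R$. The polymers present in $R$ are not lonely in $X$. So $\Lone(X)=S$ and $\Rem(X)=R$, which proves the claim.

Since $w$ is multiplicative over components, $a(R\cup\Codes(S))=a(R)\,w(S)$. If $H[S]$ has an isolated node, then $w(S)=0$. The terms of~\eqref{eq:state} with first register $R$ thus sum to $a(R)\ket R\ket{\Psi_{U(R)}}$.
\end{proof}

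\begin{theorem}
\label{thm:select}
In the ideal algorithm, the winners of a color form an independent set of $H$ with probability $1$, and each node wins with probability at least $p/8$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:state}, once the plan qubits have given the outcome $R$, the state of the flags is proportional to $\ket{\Psi_{U(R)}}$. All winners lie in $U(R)$. By Lemma~\ref{lem:cancel}, two $H$-neighbors in $U(R)$ never both obtain yes.

Now fix a node $v$. Project the normalized state after Step 3 onto the sets $R$ that do not block $v$. Write the result as $\ket0\ket{\phi_0}+\ket1\ket{\phi_1}$, where the first qubit is the flag of $v$. Steps 2 and 3 only permute basis states. So, for a random set of plans $X$, Lemma~\ref{lem:count} gives
\begin{align*}
\|\phi_1\|^2&\le\Pr[v\in\Lone(X)]\le\delta^2/D=64p\delta\le p/16,\\
\|\phi_0\|^2&\ge\Pr[\text{no trace of a plan in $X$ is within distance $k$ of $v$}]\ge1-\delta^2\ge9/16.
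\end{align*}
By the triangle inequality, the probability that $v$ wins is
\[
\frac{\|\sqrt p\,\phi_0+\phi_1\|^2}{1+p}\ge\frac12\left(\frac{3\sqrt p}{4}-\frac{\sqrt p}{4}\right)^2=\frac p8\,.\qedhere
\]
\end{proof}

It remains to compare the ideal algorithm with its implementation.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Suppose first that $\delta>2^{-10}$. For large $n$, this can happen only in part (a), and only if $\Delta^h=O(\log n)$. In that case we run the classical algorithm of~\cite[Corollary 2.6]{FHN24}. W.h.p., it finds a coloring with $\Delta^k+1\le\Delta^{k+h}$ colors in $O(\Delta^h\log^4\log n)=O(\log^2 n)$ rounds.

Now let $\delta\le2^{-10}$. Take $m$ and $L$ from Lemma~\ref{lem:sparse}, and let $\eta$ be the probability that the random tuple is not $(m,L)$-sparse. We implement Steps 2 and 3 for all colors together, by applying Lemma~\ref{lem:reversible} to algorithms (i) and (ii) of Lemma~\ref{lem:routines}. We implement Step 5 by running algorithm (iii) on the measurement results. The total time is $O(Lm^5+L^2)$, which is $O(\log^7n)$ in part (a) and $O(1)$ in part (b).

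The ideal and the implemented versions of Steps 2--3 are both unitary. They agree on every basis state that consists of a sparse tuple and zero flags. The component of the initial state orthogonal to these basis states has norm $\sqrt\eta$. The two resulting states are therefore at Euclidean distance at most $2\sqrt\eta$, and the outcomes of Step 4 are at total variation distance at most $2\sqrt\eta$.

Consider the ideal outcomes. The measured sets of plans are distributed as $(\Rem(X_i))_{i}$ for a random tuple, so algorithm (iii) carries out Step 5 correctly with probability at least $1-\eta$. The colors are independent. By Theorem~\ref{thm:select}, no two $H$-neighbors win the same color, and a given node wins no color with probability at most $(1-p/8)^C\le n^{-c_0/8}$.

The implemented algorithm thus fails with probability at most $2\sqrt\eta+\eta+n^{1-c_0/8}$. By the choice of constants, this is smaller than any desired inverse polynomial.
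\end{proof}

\section{Classical Lower Bound}
\label{sec:lower}

The goal of this section is to prove Theorem~\ref{thm:classical}. Suppose that two adjacent relays are attached to random nodes of two large blocks. If little information passes between the blocks, they can avoid conflicts only by using nearly disjoint sets of colors. Joining $r$ blocks in this way multiplies the number of colors by about $r$, and we repeat this over several levels. Each level is much sparser than the one below it, so its edges give the lower levels little additional bandwidth.

\paragraph{The graphs}
Let $\ell=c-2$, fix an integer $b>2A\cdot10^c$, and let $K$ be a large integer. Asymptotic notation in this section refers to $K\to\infty$. We set
\[
r=bK^{\ell-1},\qquad d=rK,\qquad \Delta=10d,\qquad g_j=K^{\ell+1-j}\quad(1\le j\le\ell),
\]
and $C_0=d^3r^\ell=bd^c$. Then $A\Delta^c<C_0/2$ and $\sum_jg_j\le2K^\ell\le d$.

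The graph has $N=C_0^3$ nodes called \emph{items}, which are joined by a fixed path. The items are partitioned into \emph{cells} of $d^3$ items. Each cell carries a de Bruijn graph on $\{1,\dots,d\}^3$, in which $(x_1,x_2,x_3)$ is adjacent to every other triple of the form $(x_2,x_3,y)$. This graph has degree at most $2d$ and diameter at most $3$. A \emph{level-$0$ block} is a union of $C_0^2$ cells. For $1\le j\le\ell$, a \emph{level-$j$ block} is a union of $r$ level-$(j-1)$ blocks, called its \emph{children}. The blocks of each level partition the items, and there is a single level-$\ell$ block.

For each level-$j$ block with children $Q_1,\dots,Q_r$, we add $g_j|Q_1|/d$ cliques. Each clique consists of $r$ new nodes, called \emph{level-$j$ relays}. The $i$-th relay of a clique draws $d$ independent uniform \emph{samples} from $Q_i$, and is made adjacent to the sampled items. These samples are the only random part of the graph. Identifiers are fixed, and each node numbers its edges in the order of its neighbors' identifiers.

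Level $j$ has $Ng_j$ samples and $Ng_j/d$ relays. The graph is connected, and $N\le n\le2N$, so $n=\Theta(\Delta^{3c})$. A relay has degree at most $2d$. An item is sampled at most $d$ times in expectation. By~\eqref{eq:binomial}, except with probability $N2^{-6d}\le1/n$, every item is sampled at most $6d$ times, and then all degrees are at most $\Delta$.

\paragraph{The algorithm}
Consider a $T$-round algorithm as in Theorem~\ref{thm:classical}, with a palette of $C\le A\Delta^c$ colors. We extend it to all of our graphs: a node that meets a situation not covered by the algorithm stays silent and outputs a default color. By averaging, we can fix all random bits, shared or private, so that the resulting deterministic algorithm fails with probability at most $2/n$ over the samples.

Let $\chi$ be a coloring of the items. For each level-$j$ block $P$ and each color $x$, the \emph{home} of $x$ in $P$ is the child of $P$ that has the most items of color $x$, with ties broken by index. Let $\sigma_j(\chi)$ be the fraction of all items that lie in the home of their color within their level-$j$ block. That is,
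\[
\sigma_j(\chi)=\frac1N\sum_{P\text{ of level }j}\ \sum_x\ \max_{Q\text{ child of }P}|\chi^{-1}(x)\cap Q|.
\]

\begin{lemma}
\label{lem:home}
There is a constant $\alpha>0$ such that the following holds if $T+1\le\alpha K/\log n$. For each $j\in\{1,\dots,\ell\}$, with probability $1-o(1)$, the coloring $\chi$ computed on the items satisfies $\sigma_j(\chi)\ge1-1/(2\ell)$.
\end{lemma}

\begin{proof}
Fix the samples of all levels other than $j$. We divide the nodes among players $0,\dots,r$. For $i\ge1$, player $i$ receives the $i$-th child of every level-$j$ block, the relays of lower levels attached to these children, and the $i$-th relay of every level-$j$ clique. Its input consists of the samples of its level-$j$ relays. Player $0$ receives the relays of higher levels and has no input.

An edge between different players is an edge of a level-$j$ clique, a sample edge of a higher level, or a path edge. These edges do not depend on the inputs, and their number is at most
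\[
\frac{Ng_j}{d}\cdot\frac r2+N\sum_{i>j}g_i+N\le\frac{4Ng_j}{K}\,.
\]

We partition the input tuples into \emph{classes}, according to the messages sent over these edges and the colors output by all items. For $\alpha$ small enough, the number of classes is at most
\begin{equation}
\label{eq:classes}
2^{O(T\log n)\cdot Ng_j/K}\cdot C^N\le\exp\!\left(\frac{Ng_j}{16\ell^2}\right),
\end{equation}
where we used $g_j\ge K$ and $C\le n$. The messages and outputs of a player are determined by its input and by the messages it receives. By induction on the rounds, each class is therefore a Cartesian product of sets of inputs, one set for each player.

Let $\tau=1/(8\ell C)$. Call a class \emph{reliable} if the algorithm fails on at most a $\tau^2$ fraction of its members. We claim that a reliable class $\mathcal R$ whose coloring $\chi$ has $\sigma_j(\chi)<1-1/(2\ell)$ has probability at most $2\exp(-Ng_j/(8\ell^2))$.

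Call a color \emph{frequent} at a level-$j$ relay if, for a uniform member of $\mathcal R$, it appears among the samples of that relay with probability more than $\tau$. No color is frequent at two relays of the same clique. Indeed, the two relays belong to different players, so their samples are independent within $\mathcal R$. With probability more than $\tau^2$, two distinct items at distance at most $3$ would then have that color, contradicting reliability.

Call a level-$j$ sample \emph{regular} if its color under $\chi$ is frequent at its relay. For a uniform member of $\mathcal R$, each sample is irregular with probability at most $C\tau=1/(8\ell)$. Let $\mathcal E$ be the event that at least a $1-1/(4\ell)$ fraction of the level-$j$ samples are regular. By Markov's inequality, $\mathcal E$ contains at least half of $\mathcal R$.

Now keep $\chi$ and the sets of frequent colors fixed, and draw the inputs without conditioning on $\mathcal R$. Consider a clique of a block $P$ with children $Q_1,\dots,Q_r$. Let $F_1,\dots,F_r$ be the sets of frequent colors of its relays. As these sets are disjoint, the expected fraction of regular samples in the clique is
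\[
\frac1{|P|}\sum_{i=1}^r|\chi^{-1}(F_i)\cap Q_i|\le\frac1{|P|}\sum_x\max_i|\chi^{-1}(x)\cap Q_i|.
\]
Averaging over all cliques, the expected fraction of regular samples is at most $\sigma_j(\chi)<1-1/(2\ell)$. The $Ng_j$ samples are independent, so~\eqref{eq:hoeffding} gives $\Pr[\mathcal E]\le\exp(-Ng_j/(8\ell^2))$. Since $\Pr[\mathcal R]\le2\Pr[\mathcal E]$, the claim follows.

By the claim and~\eqref{eq:classes}, the reliable classes with $\sigma_j(\chi)<1-1/(2\ell)$ have total probability $o(1)$, for every choice of the samples at the other levels. On average over these choices, the unreliable classes have total probability at most $(2/n)/\tau^2=O(C^2/N)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Suppose that $T+1\le\alpha K/\log n$. By Lemma~\ref{lem:home}, there is a graph on which the algorithm succeeds and $\sigma_j(\chi)\ge1-1/(2\ell)$ holds for all $j$. At least $N/2$ items then lie in the home of their color at every level.

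Following the homes down from the level-$\ell$ block, we see that all such items of a given color lie in one level-$0$ block. That block contains at most $C_0^2$ items of this color, since each of its cells has diameter at most $3$. Hence
\[
C\ge \frac{N}{2C_0^2}=\frac{C_0}2>A\Delta^c,
\]
a contradiction. So $T=\Omega(K/\log n)$, and $K=\Theta(\Delta^{1/(c-2)})$.
\end{proof}

\begin{remark}
If disconnected graphs are allowed, the bound in terms of $\Delta$ also holds for success probability $1/2$, on graphs with $n^2$ nodes. Take $n$ independent copies of the random graph, and fix the random bits so that the algorithm succeeds with probability at least $1/3$. The copies then succeed independently. One of them fails with probability at most $1-3^{-1/n}\le2/n$, and the proof above applies to that copy.
\end{remark}

\appendix

\section{Concentration Bounds}

We use two standard tail bounds. The first is a union bound over subsets of the variables, and the second is Hoeffding's inequality.

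\begin{proposition}
Let $Y$ be a sum of $q$ independent indicator variables, and let $\mu=E[Y]$. For every integer $y\ge1$ and every $\xi>0$,
\begin{align}
\Pr[Y\ge y]&\le(e\mu/y)^y,\label{eq:binomial}\\
\Pr[Y\ge\mu+\xi q]&\le\exp(-2\xi^2q).\label{eq:hoeffding}
\end{align}
\end{proposition}

\section{Deferred Proofs of Section~\ref{ssec:random}}
\label{app:deferred}

\noindent\textsc{Lemma~\ref{lem:count}:}
\emph{For every node $v$ and every $s\ge2$, the sum of $a(\pi)^2$ over the plans of size $s$ with $v\in T(\pi)$ is at most $\delta^s/(2D)$. Over all sizes, the sum is at most $\delta^2/D$.}

\begin{proof}
Let $W(u,u')$ be the number of routes that lead from $u$ to $u'$. The matrix $W$ is the $k$-th power of the matrix obtained from the adjacency matrix of $G$ by placing $\Delta+1-\deg(u)$ in the diagonal entry of each $u$. So $W$ is symmetric, and all its row sums equal $D$.

Fix an ordered rooted tree with $s$ vertices, and one of its vertices $j$. The number of choices of an owner and of routes that place $j$ at $v$ is
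\[
\sum_{\varphi:\ \varphi(j)=v}\ \prod_{\text{tree edges }\{i,i'\}}W(\varphi(i),\varphi(i')),
\]
where $\varphi$ ranges over maps from the tree vertices to $V$. Summing out the leaves other than $j$, one at a time, shows that this number is $D^{s-1}$.

There are at most $4^{s-1}$ ordered rooted trees with $s$ vertices, and there are $s\le2^s$ choices of $j$. Moreover, $\sum_{|t|\le2^s}t^2\le2\cdot8^s$. The sum in the lemma is therefore at most
\[
4^{s-1}\cdot2^s\cdot D^{s-1}\cdot2\cdot8^s\cdot p^s=\frac{(64pD)^s}{2D}=\frac{\delta^s}{2D}\,.
\]
Summing over $s\ge2$ and using $\delta\le1/2$ gives the second statement.
\end{proof}

\noindent\textsc{Lemma~\ref{lem:cluster}:}
\emph{A random set of plans has a cluster of size at least $m$ with probability at most $n(2e\delta)^m$.}

\begin{proof}
Let $\theta=2e\delta<1$ and $z(\pi)=a(\pi)^2\theta^{-s(\pi)}$. By Lemma~\ref{lem:count}, every node $v$ satisfies
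\begin{equation}
\label{eq:kp}
\sum_{\pi:\,v\in T(\pi)}z(\pi)e^{s(\pi)}\le\sum_{s\ge2}\frac{2^{-s}}{2D}\le\frac1D\,.
\end{equation}
Write $\pi'\sim\pi$ if $\pi'$ is a different plan that touches $\pi$. At most $s(\pi)D$ nodes are within distance $k$ of $T(\pi)$, so~\eqref{eq:kp} gives
\[
\sum_{\pi'\sim\pi}z(\pi')e^{s(\pi')}\le s(\pi).
\]

Let $Z_j(\pi)$ be the sum of $\prod_{\pi'\in F\setminus\{\pi\}}z(\pi')$ over all sets $F$ of plans that have a spanning tree, with respect to $\sim$, that is rooted at $\pi$ and has depth at most $j$. We claim that $Z_j(\pi)\le e^{s(\pi)}$ for all $j$. We have $Z_0(\pi)=1$. Splitting a spanning tree into the subtrees of the children of its root gives, by induction,
\[
Z_{j+1}(\pi)\le\prod_{\pi'\sim\pi}\bigl(1+z(\pi')Z_j(\pi')\bigr)
\le\exp\Bigl(\sum_{\pi'\sim\pi}z(\pi')e^{s(\pi')}\Bigr)\le e^{s(\pi)}.
\]

A given set $F$ of plans is contained in the random set with probability at most $\prod_{\pi\in F}a(\pi)^2$. If the total size of $F$ is at least $m$, this is at most $\theta^m\prod_{\pi\in F}z(\pi)$. Summing over all connected sets $F$, and using the claim and~\eqref{eq:kp}, the probability in the lemma is at most
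\[
\theta^m\sum_\pi z(\pi)e^{s(\pi)}\le\theta^m\cdot\frac nD\le n\theta^m.\qedhere
\]
\end{proof}

\end{document}
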